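# The Smallest Policy Trees for Minimax Tracking of a Random Walk with State-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how small a policy tree can be for a robot that tracks a target with a distance-dependent sensor. Zhang and Tokekar minimize the worst-case trace of the final Kalman Filter covariance by pruning a minimax tree, but the pruned tree remains exponential in the horizon $T$. We consider their problem for a planar random walk, an isotropic position sensor and a robot with four moves. The candidate measurements form a diamond-shaped gate, such as the five sigma points. Let $v$ be the speed of the out-of-range estimate relative to that of the robot.

Our main result is the exact order of the smallest tree. For $v<1$, every policy that improves on the out-of-range uncertainty by a fixed margin needs $\Omega(T^{\alpha})$ leaves, where $\alpha=2/\log_2\frac{2}{1+v}$. A tree with $O(T^\alpha)$ nodes comes within any fixed margin of the long-horizon optimum for the worst initial condition. For $v\ge1$, any fixed improvement needs an exponential tree. We also bound the price of accuracy for $v<1$, when the gate is continuous, the process noise is at least the sensor noise, and the sensing range exceeds one step. The smallest $\epsilon$-optimal tree then has $T^\alpha 2^{\Theta(\min\{T,\log(1/\epsilon)\})}$ leaves, so no pruning that preserves optimality is subexponential.

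## I. INTRODUCTION

A robot whose sensor degrades with distance must decide where to go before it knows where the target is. Each measurement moves the estimate, and with it the best place for the next measurement. A plan for such a robot is therefore a tree of trajectories rather than a single path.

Zhang and Tokekar [1] compute this tree by minimax search, with an adversary choosing among $k$ candidate measurements at each step. Their pruning rules discard controls. All $k$ measurement branches below a retained control are kept, so the resulting policy has $k^T$ leaves. One could go further and merge branches that call for the same controls. We determine how much any such method can save.

We work with the four-move robot of [1], a random-walk target and an isotropic position sensor. For diamond gates, the answer is governed by the speed ratio $v$ defined in Section III.

- If $v<1$, the smallest tree has $\Theta(T^{\alpha})$ leaves, with $\alpha=2/\log_2\frac2{1+v}$. This holds for every fixed cost bound strictly between the long-horizon optimum for the worst initial condition and the out-of-range cost.
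- If $v\geq 1$, every fixed cost bound below the out-of-range cost needs $2^{\Omega(T)}$ leaves. Such bounds can still be attainable, because a nearby robot slows the estimate down.
- If $v<1$, the gate is continuous, the process noise is at least the sensor noise and the sensing range exceeds one step, then accuracy $\epsilon$ costs a further factor polynomial in $1/\epsilon$. Exact optimality needs an exponential tree.

For circular and square gates with $v<1$, we determine the exponent within a factor of two. The lower bounds count distinct robot trajectories, so they apply to any tree, however it is computed. They do not bound running time or the size of other representations, such as graphs and feedback formulas.

Section II reviews earlier work and Section III sets up the model. Section IV gives the policy and the lower bounds, and Section V relates size to suboptimality. Section VI works through an example and Section VII lists open questions.

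## II. RELATED WORK

When the noise does not depend on the target, a single path is optimal. Vitus et al. [2] prune the search for this path by algebraic redundancy, and Atanasov et al. [3] carry the method over to mobile sensors. Minimax trees for target-dependent measurements appear in [4] and [1]. Knuth and Moore [5] bound the number of leaves that must be examined to evaluate a general game tree. Their bound does not apply once branches may be merged using the structure of the filter. We know of no earlier bound that does.

Pursuit with few observations was studied by Chernousko and Melikyan [6]. Aleem et al. [7] capture a slower evader with logarithmically many position samples. Our policy borrows from this literature the idea of holding the control over geometrically shrinking intervals. These works count real-valued observations, whereas the size of a tree also depends on how many outcomes of each observation are distinguished.

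Counting control sequences underlies feedback entropy and invariance entropy [8], [9]. Tomar et al. [10] give a volume lower bound for keeping a disturbed linear system in a fixed set. Our problem constrains only the final steps, and the strength of the disturbance depends on the robot's position. We replace volume by a weighted fractional cover, motivated by the fact that fractional covers multiply under products [11]. We also use the halving argument from online learning [12] and the standard packing of Lipschitz paths [13]. All the results we need are proved below.

## III. PROBLEM FORMULATION

We use the model of [1] with $C_t=H=I$ and $\Sigma_v=qI$, where $q>0$. The robot moves by
$$X_r(t+1)-X_r(t)\in\{[\pm e,0]^T,\ [0,\pm e]^T\}.$$
At distance $d$, each coordinate of the measurement noise has variance
$$R(d)=\delta_1^2+\delta_2^2\,\mathcal C\min\{1,d/\mathcal B\},$$
where all parameters are positive. Write $\underline r=R(0)$ and $\bar r=R(\mathcal B)$.

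In step $t=0,\dots,T-1$ the robot moves first. As in [1], the variance is evaluated at the estimate, so $r_t=R(\|X_r(t+1)-\hat X_o(t)\|_2)$. The adversary then selects the measurement $z(t)=\hat X_o(t)+\sqrt{r_t}\,\xi_t$, with $\xi_t$ in a bounded set $\Xi$ called the *gate*. With $\hat\Sigma_t=p_tI$, the filter is
$$\hat X_o(t+1)=\hat X_o(t)+g(p_t,r_t)\,\xi_t,\qquad p_{t+1}=\rho(p_t,r_t),$$
where
$$g(p,r)=\frac{p\sqrt r}{p+r},\qquad \rho(p,r)=\frac{pr}{p+r}+q .$$

Let $P(r)$ be the positive fixed point of $\rho(\cdot,r)$. Put $\underline p=P(\underline r)$, $\bar p=P(\bar r)$ and $\bar g=g(\bar p,\bar r)$. We assume $p_0\in[\underline p,\bar p]$. Since $\rho$ increases in both arguments, $p_t$ stays in this interval.

It is convenient to apply the map $L[a,b]^T=[a+b,\,a-b]^T/e$. Let $x_t=LX_r(t)$ and $m_t=L\hat X_o(t)$, and take $x_0=0$. Then
$$x_{t+1}=x_t+u_t,\quad u_t\in\{\pm1\}^2,\qquad m_{t+1}=m_t+s_t\zeta_t,\quad \zeta_t\in V, \tag{1}$$
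where $s_t=g(p_t,r_t)/\bar g$ and $V=\bar gL\Xi$. From now on $\|\cdot\|$ is the maximum norm, and a superscript $i$ denotes a coordinate. A vector $y$ in these coordinates has physical length between $e\|y\|/\sqrt2$ and $e\|y\|$.

The *speed ratio* is $v=\sup_{\zeta\in V}\|\zeta\|$. We call $\Xi$ a *diamond gate* if it contains $[\pm\gamma,0]^T$ and $[0,\pm\gamma]^T$, with $\gamma>0$, and lies in their convex hull. The five sigma points, namely these four and the origin, are an example. For a diamond gate,
$$\{\pm v\}^2\subseteq V\subseteq[-v,v]^2,\qquad v=\gamma\bar g/e .$$

A *policy* $\pi$ maps past measurements to the next control. A *run* is a sequence of controls and measurements consistent with $\pi$. The cost $J(\pi)$ is the supremum of $\operatorname{tr}\hat\Sigma_T=2p_T$ over all runs, and $J_T^*$ is the minimum cost. Every policy satisfies $2\underline p\le J(\pi)\le\bar J$, where $\bar J=2\bar p$ is the out-of-range cost.

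The *control tree* of $\pi$ has one node at depth $t$ for each sequence $(u_0,\dots,u_{t-1})$ that occurs in some run. Let $N(\pi)$ be its number of leaves. Any tree that represents $\pi$, with one control sequence per root-to-leaf path, has at least $N(\pi)$ leaves. This includes trees executed by matching each measurement to the closest candidate, as in [1].

**Problem:** For a cost bound $\theta$, determine the growth of
$$N_T(\theta)=\min\{N(\pi):J(\pi)\le\theta\},$$
where the minimum of the empty set is infinite.

Constants may depend on the model, the initial condition and a fixed $\theta$. They never depend on the horizon, on $\epsilon$ or on the policy. Asymptotic statements are for large $T$.

## IV. CLOSED-LOOP CONTROL POLICY

### A. Speed of the Estimate

Equation (1) is a pursuit game in which the robot influences the speed of the evader. Call step $t$ *near* if $\|x_{t+1}-m_t\|<b$, where $b=\sqrt2\,\mathcal B/e$. In every other step $r_t=\bar r$. By compactness, there are constants such that
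$$0<s_-\le s_t\le s_+,\qquad 0<\kappa_0\le\frac{\partial\rho}{\partial p}=\frac{r^2}{(p+r)^2}\le\kappa<1 .$$

**Lemma 1 (Speed of the Estimate).**

(a) There is a constant $C_0$ such that, if none of the steps $t,\dots,t+n-1$ is near, then
$$\bar p-p_{t+n}\le\kappa^n\bar p\qquad\text{and}\qquad\sum_{j=0}^{n-1}|s_{t+j}-1|\le C_0 .$$

(b) Let $\bar\psi=(\bar p-\underline p)/(2\bar g^2)$. There is a function $\psi:[\underline p,\bar p]\to[0,\bar\psi]$ such that every step satisfies
$$s_t\le1+\psi(p_{t+1})-\psi(p_t).$$

All proofs are collected in the appendix.

### B. A Polynomial-Size Tree

Only the last few measurements have much effect on $p_T$. A fast robot can therefore let the estimate wander, provided that it can still catch up in time. Algorithm 1 holds each control for about as long as this allows. The robot runs the filter online and uses it to select a branch. The sign is taken in each coordinate, with $\operatorname{sgn}0=1$.

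> **Algorithm 1: Delayed branching** (for $v<1$, with parameter $h<T$)
>
> 1. $t\leftarrow0$
> 2. **while** $t<T-h$ **do**
> 3. &emsp; $\tau\leftarrow T-h-t$, $\ n\leftarrow\lceil(1-v)\tau/2\rceil$
> 4. &emsp; apply the control $\operatorname{sgn}(m_t-x_t)$ for $n$ steps
> 5. &emsp; $t\leftarrow t+n$
> 6. follow an optimal $h$-step policy from the current state

Define
$$\beta(v)=\frac1{\log_2\frac{2}{1+v}},\qquad J^\sharp=\sup_{D>0}\ \limsup_{T\to\infty}\ \sup_{\|m_0\|\le D,\ p_0}J_T^* .$$
Thus $J^\sharp$ is what full enumeration guarantees over long horizons from the worst initial condition.

**Theorem 1 (Delayed Branching).** Let $v<1$. The control tree of Algorithm 1 has $O(4^hT^{2\beta(v)})$ nodes. For each $\theta>J^\sharp$ there is a constant $h$ for which its cost is at most $\theta$ for all large $T$. Moreover,
$$J^\sharp\le2P(R(d_0)),\qquad d_0=e(1+v\bar\psi).$$

The distance $d_0$ does not depend on $\mathcal B$. Hence $J^\sharp<\bar J$ whenever $\mathcal B>d_0$, and $J^\sharp$ tends to the least possible cost $2\underline p$ as $\mathcal B$ grows.

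### C. Limits of Pruning

The robot has only $(T+1)^2$ possible final positions, while $2\beta(v)>2$. Nevertheless, the exponent of Algorithm 1 cannot be lowered for diamond gates.

**Theorem 2 (Lower Bound).** Suppose that $V$ contains the four points $[\pm v_1,\pm v_2]^T$, where $v_1,v_2\in(0,1)$. Then for every $\theta<\bar J$,
$$N_T(\theta)=\Omega\big(T^{\beta(v_1)+\beta(v_2)}\big).$$

Theorems 1 and 2 together give our main result.

**Corollary 1 (Exact Exponent).** For a diamond gate with $v<1$ and every $\theta\in(J^\sharp,\bar J)$,
$$N_T(\theta)=\Theta(T^\alpha),\qquad\alpha=\frac{2}{\log_2\frac2{1+v}} .$$

If $v<1$ and $\Xi$ is a centered disk or a centered axis-parallel square, we may let $v_1\to v$ and $v_2\to0$ in Theorem 2. The exponent for these gates therefore lies between $\beta(v)+1$ and $2\beta(v)$.

The idea of Theorem 2 is easiest to see on a line. With $\tau$ steps left, the estimates that share a node must lie in an interval of length about $2(1-v)\tau$. Give an interval of length $n$ the weight $(n+2v\tau)^{\beta}$. The weight stays constant as the interval spreads over time. The value $\beta(v)$ is the largest exponent for which splitting such an interval between two branches never lowers the total weight. The root has weight of order $T^\beta$, and each leaf has bounded weight.

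The proof must overcome two difficulties. In the plane, a policy can split the estimates into sets that are not rectangles. The robot can also slow the estimate down by approaching it.

### D. Slow Robots

The exponent $\alpha$ diverges as $v\to1$. From that point on, an estimate that gets away cannot be caught again.

**Theorem 3 (Slow Robot).** For a diamond gate with $v\ge1$ and every $\theta<\bar J$, we have $N_T(\theta)\ge2^{\Omega(T)}$.

Such cost bounds can be attainable. The range $\gamma g(\underline p,\underline r)<e\le\gamma\bar g$ is nonempty and gives $v\ge1$. If $e$ lies in this range, $\mathcal B$ is large enough, $m_0=0$ and $p_0=\underline p$, then $J_T^*\le2P(R(e))<\bar J$ for all $T$.

## V. ERROR ANALYSIS

The relaxed rules of [1] give up accuracy to save nodes. We now determine the best possible exchange, up to a constant in the exponent of $\epsilon$. Here the error is measured against the optimum for the given initial condition.

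**Theorem 4 (Size versus Suboptimality).** Suppose that $V=[-v,v]^2$ with $v<1$, that $q\ge\bar r$, and that $\mathcal B>e$. There are constants $c,C,\epsilon_0,T_0>0$ such that for all $T\ge T_0$ and $0\le\epsilon\le\epsilon_0$,
$$c\,T^\alpha\,2^{c\,h_\epsilon}\le N_T(J_T^*+\epsilon)\le C\,T^\alpha\,2^{C h_\epsilon},$$
where $h_\epsilon=\min\{T,\log_2(1/\epsilon)\}$ and $h_0=T$.

In particular, every exactly optimal policy has $2^{\Omega(T)}$ leaves in this setting, while any fixed small error allows $\Theta(T^\alpha)$.

## VI. NUMERICAL EXAMPLE

The values in this section are computed from the formulas above. Take $q=1$, $\underline r=4/9$, $\bar r=36/25$ and the five sigma points with $\gamma=3$. Then $\underline p=4/3$, $\bar p=9/5$ and $\bar g=2/3$, so $v=2/e$. The interval of cost bounds in Corollary 1 is nonempty when $e>2$ and $\mathcal B>e+1.05$.

| Step length $e$ | 20 | 8 | 4 | 8/3 |
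|---|---|---|---|---|
| Speed ratio $v$ | 0.1 | 0.25 | 0.5 | 0.75 |
| Exponent $\alpha$ | 2.32 | 2.95 | 4.82 | 10.38 |

For $e=20$ and $T-h=100$, Algorithm 1 holds its controls for $45,25,14,8,4,2,1$ and $1$ steps. It uses at most $4^8=65{,}536$ trajectories over these steps, whereas keeping every measurement branch gives $5^{100}$. For $1.5<e\le2$ and large $\mathcal B$, a robot that starts at the estimate with $p_0=\underline p$ can still track it, but only with an exponential tree.

## VII. CONCLUSION

We determined the order of the smallest policy tree for tracking a random walk with a fast four-move robot and a diamond gate. Merging measurement branches reduces the tree from exponential to polynomial size, and the exponent of Algorithm 1 is optimal. Exponential size is unavoidable for slow robots and, under the assumptions of Theorem 4, for exact optimality.

The exact exponent for a circular gate remains open. So do the extension of Theorem 4 to small process noise and the case of general matrices $C_t$ and $H$.

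## APPENDIX

### Proof of Lemma 1

(a) The map $\rho(\cdot,\bar r)$ fixes $\bar p$ and is a $\kappa$-contraction. Hence $\bar p-p_{t+j}\le\kappa^j\bar p$ for $j\le n$. Since $g(\cdot,\bar r)$ is Lipschitz, $|s_{t+j}-1|=O(\kappa^j)$, which is summable.

(b) Let $w=p_{t+1}-q$ and $y=(\bar p-q)/\bar p\in(0,1)$. Direct substitution and the inequality $(w-yp_t)^2\ge0$ give
$$g(p_t,r_t)^2=w-\frac{w^2}{p_t}\le(1-2y)w+y^2p_t .$$
Equality holds at $(\bar p,\bar r)$. Subtracting that case,
$$\bar g^2(s_t^2-1)\le(1-2y)(p_{t+1}-p_t)+(1-y)^2(p_t-\bar p).$$
The last term is nonpositive, and $s_t-1\le(s_t^2-1)/2$. Take $\psi$ to be the affine function with slope $(1-2y)/(2\bar g^2)$ and minimum $0$ on $[\underline p,\bar p]$. ∎

### Proof of Theorem 1

*Size.* Let $\lambda=(1+v)/2$. After $j$ passes through the loop, $\tau\le\lambda^jT$. Another pass occurs only if $\tau\geq1$, which requires $j\le\log_{1/\lambda}T=\beta(v)\log_2T$. Each pass branches at most four ways. Since $4\lambda>2$, the number of nodes up to depth $T-h$ is at most
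$$1+\sum_{0\le j\le\log_{1/\lambda}T}4^{j+1}\lambda^jT=O(T^{2\beta(v)}).$$
The last $h$ steps multiply this by $O(4^h)$.

*Cost.* We claim that before and after each pass,
$$\|m_t-x_t\|\le(1-v)(T-h-t)+v\psi(p_t)+2. \tag{2}$$
This holds at $t=0$ once $(1-v)(T-h)\ge\|m_0\|$. Consider one pass. Let $y$ and $y'$ be the values of one coordinate of $m-x$ before and after it, and assume by symmetry that $y\ge0$. By Lemma 1(b), this coordinate of the estimate moves by at most $v(n+\psi(p_{t+n})-\psi(p_t))$. Therefore
$$y'\le(1-v)(\tau-n)+v\psi(p_{t+n})+2,\qquad -y'\le(1+v)n+v\psi(p_{t+n}).$$
The second bound is at most the first, because $2n\le(1-v)\tau+2$. This proves (2).

The loop thus ends with $\|m-x\|\le v\bar\psi+2$. By the definition of $J^\sharp$, some constant $h$ gives $J_h^*\le\theta$ from every such state.

*The bound on $J^\sharp$.* Consider the *greedy* policy $u_t=\operatorname{sgn}(m_t-x_t)$. It satisfies $\|x_{t+1}-m_t\|\le\max\{1,\|m_t-x_t\|-1\}$. Put $Y_t=\|m_t-x_t\|-v\psi(p_t)$. Lemma 1(b) gives
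$$Y_{t+1}\le\max\{1,Y_t-1\}+v. \tag{3}$$
Hence $Y_t\le2$ for all $t\ge\|m_0\|/(1-v)$. From then on $\|x_{t+1}-m_t\|\le1+v\bar\psi$, so $r_t\le R(d_0)$. The bound follows because $\rho$ is monotone and contracts in $p$. ∎

### Proof of Theorem 2

Let $\Delta\ge1$ be a bound on $\|m_{t+1}-m_t\|$, and let $\sigma=s_-\min\{v_1,v_2\}$. The adversary *homes* on a point $w$ by playing $\zeta_t^i=v_i\operatorname{sgn}(w^i-m_t^i)$. Whatever the robot does, $n$ steps of homing reduce a distance $d$ from $w$ to at most $\max\{d-n\sigma,\Delta\}$.

Write $N(\nu)$ for the number of leaves below a node $\nu$ of the control tree. We first show that a small tree cannot slow the estimate down by much.

**Lemma 2 (Steering).** There is a constant $A$ with the following property. Suppose that a run has reached a node $\nu$ at time $t$, with $N(\nu)\le N$. If $1\le n\le T-t$ and
$$|w^i-m_t^i|\le v_in-An^{2/3}\log_2(2N),\qquad i=1,2,$$
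then the run can be continued so that $\|m_{t+n}-w\|\le\Delta$.

*Proof.* Put $M=\lceil n^{1/3}\rceil^2$, $b'=b+\Delta+C_0$ and $\ell=\lceil4b'\sqrt M/\sigma\rceil$. The adversary plays in blocks. Each block consists of $\ell$ steps of homing followed by a *dash* of $M$ steps.

Consider a block that starts with estimate $m$, and let $t'$ be the time at which its dash begins. Fix $\zeta^i=v_i\operatorname{sgn}(w^i-m^i)$. Call the $4M$ points of $m+2b'\{1,\dots,2\sqrt M\}^2$ *options*. A leaf below the current node *meets* an option $y$ if its robot trajectory satisfies
$$\|x_{t'+j+1}-(y+j\zeta)\|<b'\quad\text{for some }0\le j<M .$$
The options are at least $2b'$ apart, so a leaf meets at most one option for each $j$. Some option $y$ is therefore met by at most half of these leaves. The adversary homes on $y$ for $\ell$ steps, which brings the estimate within $\Delta$ of $y$. It then plays $\zeta$ throughout the dash.

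Call the block *bad* if its dash contains a near step, and *good* otherwise. If $t'+j$ is the first near step of the dash, Lemma 1(a) gives $\|m_{t'+j}-(y+j\zeta)\|\le\Delta+C_0$. So every leaf that remains after a bad block meets $y$. Each bad block thus at least halves the number of leaves, and there are at most $\log_2N$ bad blocks.

Fix $i$, and let $d=|w^i-m^i|$. In any block, coordinate $i$ advances in the direction of $\zeta^i$ by an amount between $-\Delta\ell$ and $\Delta(\ell+M)$. In a good block it advances by at least $v_iM-C_0-\Delta\ell$. Hence a block replaces $d$ by at most
$$\max\{d-v_iM\,\mathbf 1_{\rm good}+C_0+\Delta\ell,\ \Delta(\ell+M)\}.$$
After $K$ blocks,
$$d\le\max\big\{|w^i-m_t^i|-v_iM(K-\log_2N),\ \Delta(\ell+M)\big\}+K(C_0+\Delta\ell).$$

For $0\le n'\le n$, take $K=\lfloor n'/(\ell+M)\rfloor$. Then $K\le n^{1/3}$ and $KM\ge n'-O(n^{2/3})$. If $|w^i-m_t^i|\le v_in'$, the remaining distance is at most $E=A_1n^{2/3}\log_2(2N)$, for a constant $A_1$.

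Now set $n'=n-\lceil E/\sigma\rceil$ and $A=A_1/\sigma+1$. The hypothesis gives $|w^i-m_t^i|\le v_in'$, and in particular $n'\ge0$. At least $E/\sigma$ steps remain after the blocks, and the adversary uses them to home on $w$. ∎

Next we define the weight of a set of estimates. Write $\beta_i=\beta(v_i)>1$. For the rest of the proof of Theorem 2, let $\alpha=\beta_1+\beta_2$. For $a>0$ and a finitely supported function $f:\mathbb Z\to[0,\infty)$, define
$$\phi^i_a(f)=\inf\Big\{\sum_Ic_I(|I|+a)^{\beta_i}\ :\ c_I\ge0,\ \sum_Ic_I\mathbf 1_I\ge f\Big\}.$$
The sums are finite, $I$ ranges over nonempty intervals of integers, and $|I|$ counts points. The functional $\phi_a^i$ is monotone, subadditive, positively homogeneous and translation invariant.

For a finite set $S\subset\mathbb Z^2$ and a pair $a=(a_1,a_2)$, put
$$\Phi_a(S)=\phi^1_{a_1}\Big(j\mapsto\phi^2_{a_2}\big(\mathbf 1_S(j,\cdot)\big)\Big).$$
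Then $\Phi_a$ is monotone, subadditive and translation invariant. It is nondecreasing in $a$, and $\Phi_{(1+\eta)a}\le(1+\eta)^\alpha\Phi_a$ for $\eta\geq0$. If $S$ is nonempty and lies in a box of $n_1\times n_2$ points, then
$$a_1^{\beta_1}a_2^{\beta_2}\le\Phi_a(S)\le(n_1+a_1)^{\beta_1}(n_2+a_2)^{\beta_2}. \tag{4}$$

**Lemma 3 (Spreading).** Let $k=(k_1,k_2)$ be a pair of nonnegative integers, and let
$$S'=S+\{-k_1,\dots,k_1\}\times\{-k_2,\dots,k_2\}.$$
If $S'$ lies in a box of $n_1\times n_2$ points with $v_in_i\le(1-v_i)a_i$ for $i=1,2$, then $\Phi_{a+2k}(S)\le\Phi_a(S')$.

*Proof.* We first work in one coordinate and drop the index $i$. Let $f^{\oplus l}(j)=\max_{0\le j'\le l}f(j-j')$. Suppose that the support of $f^{\oplus l}$ lies in an interval $W$ with $v|W|\le(1-v)a$. We claim that
$$\phi_{a+l}(f)\le\phi_a(f^{\oplus l}). \tag{5}$$
It suffices to treat $l=1$ and iterate, since the condition on $W$ persists when $a$ increases.

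Intersecting the intervals of a cover with $W$ does not increase its cost. Covering $f^{\oplus1}$ is therefore a finite linear program with positive costs. Among its optimal solutions, choose one that minimizes $\sum_Ic_I$.

Suppose that this cover uses an interval $I$ ending at $j$ and an interval $I'$ starting at $j+1$. Let $n=|I|+|I'|\le|W|$ and $\lambda=(1+v)/2$. Then $2\lambda^\beta=1$, and
$$\frac n2+a-\lambda(n+a)=\frac{(1-v)a-vn}{2}\ge0 .$$
By convexity,
$$(|I|+a)^\beta+(|I'|+a)^\beta\ge2\Big(\frac n2+a\Big)^\beta\ge(n+a)^\beta .$$
Subtract $\min\{c_I,c_{I'}\}$ from both coefficients and add it to $c_{I\cup I'}$. This preserves the cover, does not raise its cost, and lowers $\sum_Ic_I$, which is a contradiction.

So for each $j$, either no interval of the cover ends at $j$, or none starts at $j+1$. The intervals containing both $j$ and $j+1$ thus have total coefficient at least
$$\min\{f^{\oplus1}(j),f^{\oplus1}(j+1)\}\ge f(j).$$
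Delete the last point of each interval, and discard the intervals that become empty. The result covers $f$. Its cost with parameter $a+1$ is at most the original cost with parameter $a$. This proves (5).

For the planar statement, translate $S'$ so that it equals $S+\{0,\dots,2k_1\}\times\{0,\dots,2k_2\}$. Let
$$F(j)=\phi^2_{a_2+2k_2}(\mathbf 1_S(j,\cdot)),\qquad F'(j)=\phi^2_{a_2}(\mathbf 1_{S'}(j,\cdot)).$$
For $0\le j'\le2k_1$ we have $\mathbf 1_{S'}(j+j',\cdot)\ge\mathbf 1_S(j,\cdot)^{\oplus2k_2}$. By (5), $F'(j+j')\ge F(j)$, that is, $F'\ge F^{\oplus2k_1}$. A second application of (5) gives $\phi^1_{a_1}(F')\ge\phi^1_{a_1+2k_1}(F)$. ∎

**Lemma 4 (Capture).** Fix $D>0$. If every run of $\pi$ ends with $\|m_T-x_T\|\le D$, then $N(\pi)=\Omega(T^\alpha)$, with a constant that may depend on $D$.

*Proof.* Let $\nu$ be a node with $\tau\geq1$ steps left. Let $S(\nu)$ be the set of integer points within distance $\Delta$ of $m_{T-\tau}$ for some run through $\nu$. This set is nonempty. It lies in a square of side $O(\tau)$, because every such run has $\|m_{T-\tau}-x_{T-\tau}\|\le D+(1+\Delta)\tau$.

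Say that $\nu$ has *rank* $j$ if $\tau=j^2$. For such a node define
$$a_i(j)=2v_i(j^2+j^{3/2}),\qquad\Phi(\nu)=\Phi_{a(j)}(S(\nu)).$$
By (4), there are positive constants with
$$c_1\tau^\alpha\le\Phi(\nu)\le C_1\tau^\alpha. \tag{6}$$

Call $\nu$ *light* if $N(\nu)\le\tau^{\alpha+1}$. Let $\nu$ be a light node of rank $j+1$, where $j\ge j_0$ and $j_0$ is a large constant. We apply Lemma 2 twice.

First take $n=\tau$ and steer away from the robot's current position. In coordinate $i$ the estimate travels $v_i\tau-O(\tau^{2/3}\log\tau)$, while the robot travels at most $\tau$. Since the final distance is at most $D$, every run through $\nu$ satisfies
$$|m^i_{T-\tau}-x^i_{T-\tau}|\le(1-v_i)\tau+O(\tau^{2/3}\log\tau). \tag{7}$$

Next take $n=2j+1$. Let $k_i=\lfloor2v_ij-j^{3/4}\rfloor$, and form $S'$ from $S(\nu)$ as in Lemma 3. For $j_0$ large, $k_i\geq0$ and
$$k_i+\Delta\le v_in-An^{2/3}\log_2(2\tau^{\alpha+1}).$$
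Lemma 2 then shows that $S'\subseteq\bigcup_{\nu'}S(\nu')$, where $\nu'$ ranges over the descendants of $\nu$ of rank $j$.

By (7), $S'$ lies in a box with
$$n_i\le2(1-v_i)j^2+O(j^{4/3}\log j)\le\frac{1-v_i}{v_i}\,a_i(j),$$
so Lemma 3 applies. Moreover, $a_i(j+1)-a_i(j)-2k_i=O(j^{3/4})$. Hence $a(j+1)\le(1+\eta_j)(a(j)+2k)$ with $0\le\eta_j=O(j^{-5/4})$. Combining these facts,
$$\Phi(\nu)\le(1+\eta_j)^\alpha\,\Phi_{a(j)}(S')\le(1+\eta_j)^\alpha\sum_{\nu'}\Phi(\nu'). \tag{8}$$

Let $K_{j_0}=C_1j_0^{2\alpha}$ and $K_{j+1}=(1+\eta_j)^\alpha K_j$. We show by induction that $\Phi(\nu)\le K_jN(\nu)$ for every node of rank $j\ge j_0$. At rank $j_0$ this follows from (6). At higher ranks it follows from (8) for light nodes, since $N(\nu)=\sum_{\nu'}N(\nu')$. For the other nodes, (6) gives $\Phi(\nu)\le C_1N(\nu)$.

The sequence $K_j$ is bounded because $\sum_j\eta_j<\infty$. For any node $\nu$ of rank $\lfloor\sqrt T\rfloor$, (6) now gives $N(\pi)\ge N(\nu)=\Omega(T^\alpha)$. ∎

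To finish the proof of Theorem 2, suppose that $J(\pi)\le\theta<\bar J$. Choose a constant $n$ with $(1-\kappa^n)\bar J>\theta$. By Lemma 1(a), every run has a near step among its last $n$ steps. Therefore every run satisfies
$$\|m_T-x_T\|\le D:=b+n(1+\Delta), \tag{9}$$
and Lemma 4 applies. ∎

### Proof of Theorem 3

Homing is defined as before, with $v_1=v_2=v$. It does not require $v<1$.

**Lemma 5 (Staying Close).** Consider a diamond gate. Suppose that every run satisfies $\|m_t-x_t\|\le D$ for $t_0\le t\le t_0+h$. Then each node at depth $t_0$ has at least $2^{\lfloor h/\ell\rfloor}$ leaves below it, where $\ell=\lceil(2D+3\Delta+1)/\sigma\rceil$.

*Proof.* Fix a run up to the node. Let $w_0=m_{t_0}$ and $w_1=w_0+[2D+2\Delta+1,\,0]^T$. In each block of $\ell$ steps, the adversary homes on either $w_0$ or $w_1$. The block ends with the estimate within $\Delta$ of the chosen point, so the robot is within $D+\Delta$ of it. The robot's position thus identifies the choice, and different sequences of choices give different control sequences. ∎

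Let $v\ge1$ and $J(\pi)\le\theta<\bar J$. Then (9) holds, since its derivation uses only Lemma 1(a). Suppose that some run has $|m_t^i-x_t^i|>D'$, where $D'=D+b+1+vC_0$. Let the adversary move away from the robot with $|\zeta^i|=v$ from then on.

As long as no near step has occurred, Lemma 1(a) shows that the gap after $j$ steps exceeds
$$D'+v(j-C_0)-j\ge D+b+1 .$$
So the next step is not near either, and the final gap contradicts (9). Hence $\|m_t-x_t\|\le D'$ at all times in all runs. Lemma 5 with $t_0=0$ and $h=T$ gives $N(\pi)\ge2^{\Omega(T)}$.

For the second statement, $g(P(r),r)^2=q(1-q/P(r))$ is strictly increasing in $r$, so the range of $e$ is nonempty. As $\mathcal B\to\infty$ we have $R(e)\to\underline r$. For large $\mathcal B$, continuity therefore gives $\gamma g(p,r)\le e$ on $[\underline p,P(R(e))]\times[\underline r,R(e)]$.

Use the greedy policy, and suppose that $\|m_t-x_t\|\le2$ and $p_t\le P(R(e))$. Then $\|x_{t+1}-m_t\|\le1$, so $r_t\le R(e)$ and $\|m_{t+1}-m_t\|\le\gamma g(p_t,r_t)/e\le1$. Both hypotheses thus hold at time $t+1$. They hold at time $0$, so $p_T\le P(R(e))$. ∎

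### Proof of Theorem 4

The function $g$ increases in $p$, and it increases in $r$ for $r\le p$. Since $p_t\ge q\ge\bar r$, we have $s_t\le1$. We may therefore take $\psi=0$ in (2) and (3). Since $V=[-v,v]^2$, the adversary can produce any displacement of norm at most $vs_t$ in step $t$.

The robot's position $x_t$ always lies in $\Lambda_t=[t,t]^T+2\mathbb Z^2$. Call step $t$ *locked* if $\|x_{t+1}-m_t\|\le1$. In a locked step, $x_{t+1}$ is a point of $\Lambda_{t+1}$ closest to $m_t$ in each coordinate, and $r_t\le R(e)$. By (3), once $\|m_t-x_t\|\le2$, all later greedy steps are locked.

*Upper bound.* For $h\le T/2$, let $\pi_h$ be Algorithm 1 with the greedy policy in line 6. By (2), its last $h$ steps are locked. Fix a run of $\pi_h$ and any other policy $\pi'$. We construct a run of $\pi'$, marked by primes, that is almost as costly.

Define $F(m)^i=\operatorname{dist}(m^i,2\mathbb Z)$ and $o=[\frac12,\frac12]^T$. Put $\mu=q/\bar p$ and $c_2=\min\{\mu,vs_-\sqrt\mu\}$, and let
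$$\mu_{T-h}=\mu,\qquad\mu_{t+1}=\mu_t+c_2(1-\mu_t).$$
We maintain, for $t\ge T-h$,
$$m_t'=(1-\mu_t)\,o+\mu_tF(m_t),\qquad p_t'\ge\mu_tp_t. \tag{10}$$
For large $T$, the first $T-h$ steps suffice to bring the estimate to any given point of $[0,1]^2$. Also $p'_{T-h}\ge q\ge\mu p_{T-h}$. So (10) can be arranged at time $T-h$.

Suppose that (10) holds at time $t$. The distances from $m_t^i$ to the even and the odd integers are $F(m_t)^i$ and $1-F(m_t)^i$. The corresponding distances for $m_t'$ are at least $\mu_t$ times as large. Step $t$ is locked and $R(\mu_td)\ge\mu_tR(d)$, so $r_t'\ge\mu_tr_t$. Consequently,
$$g(p_t',r_t')\ge g(p_t',\mu_tr_t)\ge g(\mu_tp_t,\mu_tr_t)=\sqrt{\mu_t}\,g(p_t,r_t).$$

Since $F$ is 1-Lipschitz, the displacement required by (10) has norm at most
$$\mu_tvs_t+\frac{c_2(1-\mu_t)}2\le\sqrt{\mu_t}\,vs_t\le vs_t' .$$
The first inequality uses $\sqrt{\mu_t}-\mu_t\ge\sqrt\mu\,(1-\mu_t)/2$. The displacement is therefore available. Finally,
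$$p'_{t+1}\ge\rho(\mu_tp_t,\mu_tr_t)=\mu_tp_{t+1}+(1-\mu_t)q\ge\mu_{t+1}p_{t+1},$$
which completes the induction.

Taking $\pi'$ optimal and using $1-\mu_T\le(1-c_2)^h$, we obtain
$$J(\pi_h)\le J_T^*+(1-c_2)^h\bar J .$$
Let $h=O(\log(1/\epsilon))$ be the least nonnegative integer that makes the last term at most $\epsilon$. If $h\le T/2$, the count in Theorem 1 gives the bound. Otherwise, or if $\epsilon=0$, we have $T=O(h_\epsilon)$, and an optimal policy has at most $4^T$ leaves.

*Lower bound.* Let $\omega=(\bar p-P(R(e)))/3$, which is positive because $\mathcal B>e$. Take $\epsilon_0\le\min\{\omega,\frac12\}$, and fix $n$ with $nvs_-\ge1$ and $\kappa^n\bar p\le\omega$. Let $h$ be the largest integer such that $h\le T/2$ and $\omega\kappa_0^h\ge\epsilon$. Then $h\ge\Omega(h_\epsilon)-O(1)$.

The greedy policy has cost at least $J_T^*$, so it has a run with $2p_T>J_T^*-\omega\kappa_0^h$. Fix this run. For large $T$ and all $t\ge T/2$, its steps are locked and $p_t\le\bar p-2\omega$.

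Let $J(\pi')\le J_T^*+\epsilon$. Suppose that a run of $\pi'$ has $\|m_t'-x_t'\|>b+n+1$ at a time $t$ with $T-h\le t+n\le T$. In the next $n$ steps, the adversary moves the estimate along a segment of norm at most $1$ to a point of $m_{t+n}+2\mathbb Z^2$. None of these steps is near. By Lemma 1(a),
$$p'_{t+n}\ge\bar p-\omega\ge p_{t+n}+\omega .$$

From then on, the adversary copies the displacements of the greedy run. To see that it can, suppose that $m_j'-m_j\in2\mathbb Z^2$ and $p_j'\ge p_j$. The greedy step is locked, so $r_j'\ge r_j$. Hence $s_j'\ge s_j$, and the displacement is available. Also $p'_{j+1}-p_{j+1}\ge\kappa_0(p_j'-p_j)$. At the end,
$$2p_T'\ge2p_T+2\omega\kappa_0^h>J_T^*+\epsilon,$$
which is a contradiction.

Thus every run of $\pi'$ satisfies $\|m_t'-x_t'\|\le b+n+1$ for $t_0\le t\le t_0+h$, where $t_0=T-h-n\ge T/3$. Lemma 4, applied to the first $t_0$ steps, gives $\Omega(T^\alpha)$ nodes at depth $t_0$. By Lemma 5, each of them has at least $2^{\lfloor h/\ell\rfloor}$ leaves below it, for a constant $\ell$. The product is the required bound. ∎
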